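# LEARNING FROM NEIGHBORS: AN ELEMENTARY PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bala and Goyal showed that myopic agents in a connected society, who learn from the outcomes of their own and their neighbors' actions, almost surely have the same limiting utility. Their model has finitely many states and actions, finite neighborhoods, common preferences and interior priors. We prove the theorem in the same generality, including the existence of the limits, by summing one geometric series. The proof uses no martingales, no law of large numbers and no limit beliefs. We also give a short proof of their exponential bound on the probability of incomplete learning in a connected society with locally independent, sufficiently optimistic agents. It needs no uniform bound on the size of neighborhoods.

Key Words: Connected societies, social learning, likelihood ratios, local independence.

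JEL Classification: D83, D85.

## 1. Introduction

People who must choose repeatedly among options of unknown quality learn from the results of others as well as from their own. Each person sees only a small part of society, so different people may hold different beliefs forever. Bala and Goyal (1996, 1998), henceforth BG, showed that in a connected society such people nevertheless do equally well in the long run.[1] This is their Theorem 3.2, and their results on the adoption of optimal actions rest on it. We ask two questions:

- How little probability theory is needed to show that long run utilities are equal?
- Can the passage from equal utilities to optimal actions be shortened as well?

BG reach their theorem by way of limit beliefs. They give each agent a subjective measure on states and sample paths, and apply the martingale convergence theorem to her beliefs. They obtain limit utilities from the maximum theorem and restrict the support of a limit belief by the strong law of large numbers. A case analysis on this support then compares an agent with her neighbor.

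Our proof (Theorem 3.1) does without these steps. An agent's posterior odds on a false state equal her prior odds times finitely many likelihood ratios, one for each neighbor and action. As a function of the number of trials, each ratio is either identically one or tends to zero; in the second case the reason is that the means of its square roots form a convergent geometric series. The social structure only decides how far along each of these sequences the agent has moved. It follows at once that *an agent comes to evaluate correctly every action that she sees infinitely often*, so she cannot keep doing worse than a neighbor.

We then turn to the two theorems of BG on complete learning. Both follow from one application of Markov's inequality to a product of odds (Lemma 4.1). The resulting constants do not depend on the number of neighbors (Theorem 4.1), and three of BG's conditions on informativeness can be dropped (Theorem 4.2). We do not revisit their Proposition 4.1 or their analysis of diversity.

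The closest earlier work is BG's own. The final comparison along chains of neighbors is theirs, and so are the probability space and the notion of local independence. The factorization of the odds is their equation (4.5), which they introduce after the main theorem and for another purpose. Our observation is that it can replace the whole analysis of limit beliefs. The other arguments for equal payoffs that we know also call on limit theorems. Goyal (2007) follows BG, and Jackson (2008) sketches a two-action case using the law of large numbers. The imitation arguments of Gale and Kariv (2003) and Rosenberg, Solan and Vieille (2009) concern fully Bayesian agents and use martingale convergence.

The devices we use are classical. Square roots of likelihood ratios go back at least to Kakutani (1948) and are familiar in the study of posterior consistency (Walker, 2004). Drawing outcomes in advance and treating each action separately is common in bandit problems (Russo, 2016; Banihashem et al., 2023). For a single agent, Lemma 4.1 is an instance of the inequality of Ville (1939). We prove everything that we need from these sources.

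Section 2 sets out the model and Section 3 proves the main theorem. Section 4 treats complete learning, and Section 5 contains closing comments.

[1] Numbered references to BG, and our comments on their proofs, concern the version of July 1996.

## 2. The Model

**2.1 Preliminaries:** The model is that of BG. The set of states $\Theta$ and the set of actions $X$ are finite. In state $\theta$, action $x$ produces an outcome $y$ in a measurable space $Y$, with density $\phi(y;x,\theta)$ relative to a measure $\Gamma$. The reward $r(x,y)$ is bounded, measurable and the same for all agents. Under a belief $\mu$, that is, a probability distribution on $\Theta$, action $x$ is worth

$$u(x,\mu)=\sum_{\theta\in\Theta}\mu(\theta)\int_Y r(x,y)\,\phi(y;x,\theta)\,d\Gamma(y).$$

We write $G(\mu)$ for the set of maximizers of $u(\cdot,\mu)$ and $\delta_\theta$ for the point mass at $\theta$.

Fix an arbitrary state $\theta_1$ as the true one. All probabilities and expectations refer to this state unless we say otherwise. The *true payoff* of $x$ is $v(x)=u(x,\delta_{\theta_1})$, and $x$ is *optimal* if it maximizes $v$. We say that $x$ *distinguishes* $\theta$ if $\phi(\cdot;x,\theta)$ and $\phi(\cdot;x,\theta_1)$ differ on a set of positive $\Gamma$-measure. If $x$ does not distinguish $\theta$, then $u(x,\delta_\theta)=v(x)$.

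**2.2 The Social Structure:** The set $N$ of agents is finite or countably infinite. Agent $i$ observes a finite set $N(i)$ of neighbors, which includes herself. Observation need not be mutual. The society is *connected* if for all agents $i$ and $j$ there is a chain $i=i_0,i_1,\ldots,i_m=j$ with $i_{k+1}\in N(i_k)$ for each $k<m$.

**2.3 The Dynamics:** A sample path is an array of independent outcomes $y^x_{j,n}$, indexed by $j\in N$, $x\in X$ and $n\ge1$. The entry $y^x_{j,n}$ has density $\phi(\cdot;x,\theta_1)$, and we let it range over the set where this density is positive. It is the outcome that $j$ receives when she takes action $x$ for the $n$th time.

Agent $i$ starts with a prior $\mu_{i,1}$ that gives every state positive weight. In period $t$ she chooses $C_{i,t}=g_i(\mu_{i,t})$, where $g_i$ is a measurable selection from $G$, and receives an outcome $Z_{i,t}$. She updates on her neighbors' outcomes and draws no inference from their choices:

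$$\mu_{i,t+1}(\theta)\ \propto\ \mu_{i,t}(\theta)\prod_{j\in N(i)}\phi(Z_{j,t};C_{j,t},\theta). \tag{2.1}$$

In particular $\mu_{i,t}(\theta_1)$ is always positive. Her expected utility is $U_{i,t}=u(C_{i,t},\mu_{i,t})$. Let $X^i$ be the random set of actions that she takes infinitely often. Since $X$ is finite, $X^i$ is non-empty and contains $C_{i,t}$ for all large $t$.

## 3. Equality of Long Run Utilities

The following result is Theorem 3.2 of BG, together with the existence of the limits that appear in it.

**Theorem 3.1** ▷ *In a connected society, with probability 1 there is a number $V$, depending on the sample path, such that for every agent $i$,*

$$\lim_{t\to\infty}U_{i,t}=V\qquad\text{and}\qquad v(x)=V\ \text{ for all }x\in X^i.$$

The first step of the proof concerns the array of outcomes alone. The other two are deterministic.

**Proof:** *Step 1.* For $j\in N$, $x\in X$, $\theta\in\Theta$ and $n\ge0$, put

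$$R_j^{x,\theta}(n)=\prod_{k=1}^{n}\frac{\phi(y^x_{j,k};x,\theta)}{\phi(y^x_{j,k};x,\theta_1)}.$$

If $x$ does not distinguish $\theta$, this sequence is almost surely identically 1. If it does, the square root of each factor has mean

$$\rho=\int_Y\sqrt{\phi(y;x,\theta)\,\phi(y;x,\theta_1)}\,d\Gamma=1-\frac12\int_Y\Big(\sqrt{\phi(y;x,\theta)}-\sqrt{\phi(y;x,\theta_1)}\Big)^2d\Gamma<1.$$

The factors are independent, so

$$\mathrm E\sum_{n\ge0}\sqrt{R_j^{x,\theta}(n)}=\sum_{n\ge0}\rho^n<\infty. \tag{3.1}$$

The random series is therefore almost surely finite, and $R_j^{x,\theta}(n)\to0$. There are countably many triples $(j,x,\theta)$, so almost every sample path satisfies these conclusions for all of them. Fix such a path. On it, each sequence $R_j^{x,\theta}$ is bounded.

*Step 2.* Let $n_{j,t}^x$ be the number of times $j$ takes $x$ before period $t$. By (2.1),

$$\mu_{i,t}(\theta)\le\frac{\mu_{i,t}(\theta)}{\mu_{i,t}(\theta_1)}=\frac{\mu_{i,1}(\theta)}{\mu_{i,1}(\theta_1)}\prod_{j\in N(i)}\prod_{x\in X}R_j^{x,\theta}(n_{j,t}^x). \tag{3.2}$$

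Let $j\in N(i)$ and $x\in X^j$. If $x$ distinguishes $\theta$, the factor indexed by $(j,x)$ tends to zero and the finitely many others are bounded, so $\mu_{i,t}(\theta)\to0$. Every other state has $u(x,\delta_\theta)=v(x)$. Hence

$$u(x,\mu_{i,t})\to v(x)\qquad\text{whenever } j\in N(i)\text{ and }x\in X^j. \tag{3.3}$$

*Step 3.* Let $j\in N(i)$, $x\in X^i$ and $x'\in X^j$. In each of the infinitely many periods in which $i$ takes $x$, we have $u(x,\mu_{i,t})\ge u(x',\mu_{i,t})$. Since $i\in N(i)$, (3.3) applies to both sides and gives $v(x)\ge v(x')$.

The case $j=i$ shows that $v$ takes a single value $V_i$ on $X^i$. As $C_{i,t}\in X^i$ for large $t$, (3.3) yields $U_{i,t}\to V_i$. The general case shows that $V_i\ge V_j$ for $j\in N(i)$. By connectedness, $V_i\ge V_j$ for all $i$ and $j$, so the $V_i$ are equal. □

The null set discarded in Step 1 does not depend on the neighborhoods, the priors or the rules for breaking ties.

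Convergence of beliefs (Theorem 3.1 of BG) was not needed, but it comes as a by-product. Each factor in (3.2) converges, because $n^x_{j,t}$ is non-decreasing in $t$ and $R_j^{x,\theta}$ has a finite limit. The ratios $\mu_{i,t}(\theta)/\mu_{i,t}(\theta_1)$ thus have finite limits, and so $\mu_{i,t}$ converges. This also repairs a step in BG's argument. They treat $\mu_{i,t}$ as a conditional probability given everything that $i$ has seen, and Appendix B shows that it need not be one.

## 4. Complete Learning

Learning is *complete* on a sample path if, for every agent $i$, all actions in $X^i$ are optimal. A set $I$ of agents is *pairwise locally independent* if the neighborhoods $N(i)$, $i\in I$, are disjoint. We show that optimistic members of such a set are unlikely all to lose their optimism.

To cover both of BG's theorems at once, we measure optimism by the weight placed on a set of states $A$ that contains $\theta_1$ and has the following property.[2]

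> **(S)** For each action $x$, either (i) $x$ distinguishes no state in $A$, or (ii) updating a belief on an outcome of $x$ leaves the weight of $A$ unchanged.

The set $A=\{\theta_1\}$ always satisfies (S). For $\lambda\in(0,1)$ and infinite $I$, we read $(1-\lambda)^{|I|}$ as 0.

[2] Alternative (ii) is used only for beliefs that can be reached from the agents' priors by updating.

**Lemma 4.1** ▷ *Let $A\ni\theta_1$ satisfy (S), let $0<a<d<1$, and put*

$$\lambda=\frac{d-a}{d(1-a)}. \tag{4.1}$$

*Let $I$ be pairwise locally independent, with $\mu_{i,1}(A)\ge d$ for all $i\in I$. Then, with probability at least $1-(1-\lambda)^{|I|}$, some $i\in I$ has $\mu_{i,t}(A)>a$ for all $t$.*

**Proof:** The infinite case follows by taking ever larger finite subsets, so let $I$ be finite. Write $O(\mu)=(1-\mu(A))/\mu(A)$ for the odds against $A$.

A single observation $y$ of an action $x$ does not raise these odds on average. In case (ii) they are unchanged. In case (i) they almost surely become

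$$\sum_{\theta\notin A}\frac{\mu(\theta)}{\mu(A)}\cdot\frac{\phi(y;x,\theta)}{\phi(y;x,\theta_1)},$$

and each likelihood ratio has mean at most 1.

Let $\mathcal F_t$ be generated by the actions and outcomes of all agents before period $t$. Given $\mathcal F_t$, the outcomes $Z_{j,t}$ are independent with densities $\phi(\cdot;C_{j,t},\theta_1)$; this routine fact is checked in Appendix A. Updating on the neighbors' outcomes one at a time therefore gives

$$\mathrm E[O(\mu_{i,t+1})\mid\mathcal F_t]\le O(\mu_{i,t}). \tag{4.2}$$

Let $\tau_i$ be the first period in which $\mu_{i,t}(A)\le a$, with $\tau_i=\infty$ if there is none, and set

$$M_t=\prod_{i\in I}O(\mu_{i,\min(t,\tau_i)}).$$

Given $\mathcal F_t$, the factors of $M_{t+1}$ are independent, since they depend on the outcomes of disjoint sets of agents. A factor with $\tau_i\le t$ stays fixed, and the others obey (4.2). Hence $\mathrm EM_{t+1}\le\mathrm EM_t$, and so $\mathrm EM_t\le M_1\le((1-d)/d)^{|I|}$.

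If $\tau_i\le t$ for all $i\in I$, then $M_t\ge((1-a)/a)^{|I|}$. By Markov's inequality,

$$\mathrm P(\tau_i\le t\text{ for all }i\in I)\le\Big(\frac{a(1-d)}{d(1-a)}\Big)^{|I|}=(1-\lambda)^{|I|}.$$

Letting $t\to\infty$ proves the lemma. □

Since $X$ is finite and $u(x,\cdot)$ is continuous, there is an $a\in(0,1)$ such that $G(\mu)$ contains only optimal actions whenever $\mu(\theta_1)>a$.

**Theorem 4.1** ▷ *Let the society be connected. Take such an $a$, any $d\in(a,1)$, and $\lambda$ as in (4.1). If $I$ is pairwise locally independent and $\mu_{i,1}(\theta_1)\ge d$ for all $i\in I$, then*

$$\mathrm P(\text{learning is incomplete})\le(1-\lambda)^{|I|}. \tag{4.3}$$

*If $I$ is infinite, learning is thus complete with probability 1.*

**Proof:** Apply Lemma 4.1 with $A=\{\theta_1\}$. An agent who has $\mu_{i,t}(\theta_1)>a$ for all $t$ takes only optimal actions. If there is such an agent, then $V=\max_x v(x)$ in Theorem 3.1, and learning is complete. □

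Theorem 4.1 of BG gives (4.3) when every member of $I$ has at most $K$ neighbors, with $d$ and $\lambda$ depending on $K$. They remark that neighborhoods may be allowed to grow slowly. Here one pair of constants serves for every $K$, and no restriction on growth is needed.[3]

[3] For given $K$ and $d$, the $\lambda$ constructed by BG may exceed ours. Their constants can also be read off (3.2), by their own argument. By Step 1 there is a $\sigma\ge1$ such that, with some probability $\delta>0$, all the sequences $R_j^{x,\theta}$ of a given agent $j$ are bounded by $\sigma$. This holds throughout $N(i)$ with probability at least $\delta^K$, independently across $i\in I$. When it does, $i$'s odds against $\theta_1$ never exceed $\sigma^{K|X|}$ times their initial value. So (4.3) holds with $\lambda=\delta^K$ whenever $\sigma^{K|X|}(1-d)/d<(1-a)/a$.

BG's remaining theorem allows the members of $I$ to begin with actions that are not optimal. We may assume that such actions exist. Fix an optimal action $x_1$ and let $w=\min_\theta u(x_1,\delta_\theta)$. There are two cases.

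> **(a)** The set $A=\{\theta: u(x_1,\delta_\theta)=v(x_1)\}$ satisfies (S). Here let $c$ be the highest true payoff of an action that is not optimal.
>
> **(b)** Apart from one action $x_u$, every action distinguishes every $\theta\ne\theta_1$. Here let $A=\{\theta_1\}$ and $c=v(x_u)$.

**Theorem 4.2** ▷ *Let the society be connected, let (a) or (b) hold, and let $\xi\in(0,1)$ satisfy $\xi v(x_1)+(1-\xi)w>c$. Then there is a $\lambda\in(0,1)$ such that (4.3) holds for every pairwise locally independent set $I$ whose members have $\mu_{i,1}(A)\ge\xi$.*

**Proof:** Choose $a\in(0,\xi)$ with $av(x_1)+(1-a)w>c$, and apply Lemma 4.1 with $d=\xi$. Suppose that $\mu_{i,t}(A)>a$ for all $t$. Then

$$U_{i,t}\ge u(x_1,\mu_{i,t})\ge av(x_1)+(1-a)w\qquad\text{for all }t,$$

so $V>c$ in Theorem 3.1.

In case (a), $V$ is a true payoff exceeding $c$, so $V=\max_x v(x)$. In case (b), $x_u\notin X^i$, so $i$ takes infinitely often an action that distinguishes every false state. Step 2 then gives $\mu_{i,t}\to\delta_{\theta_1}$, and $V=\lim_t\max_x u(x,\mu_{i,t})=\max_x v(x)$. In both cases learning is complete. □

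BG's conditions (Ia) and (Ib) imply (a), and (b) is part of the setting in which they impose their condition (I\*). The result therefore contains their Theorem 4.2. It also shows that the bound $K$ and their conditions (Ic), (Ia\*) and (Ib\*) can be omitted there.

## 5. Concluding Remarks

Long run utilities are equal because each agent comes to value correctly the actions that she keeps seeing. Her opinion of the other actions plays no part, which is why limit beliefs can be left out of the argument. The proof does depend on the assumption that agents ignore the information in their neighbors' choices, since this is what makes the odds factor as in (3.2). We do not know whether fully Bayesian agents admit an equally elementary treatment.

## Appendix A

We verify the conditional independence used in Lemma 4.1. Fix a period $t$, a finite set of agents $J$, and for each $j\in J$ an action $x_j$ and a positive integer $n_j\le t$. Let $B\in\mathcal F_t$ be the event that in period $t$ each $j\in J$ takes $x_j$ for the $n_j$th time.

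On $B$, the entries $y^{x_j}_{j,n_j}$, $j\in J$, are not read before period $t$. By induction on the period, changing them alters neither the history before $t$ nor the actions at $t$. So for every $H\in\mathcal F_t$, the event $H\cap B$ depends only on the other entries of the array and is independent of these. On $B$ we have $Z_{j,t}=y^{x_j}_{j,n_j}$ for $j\in J$. The finitely many events $B$ partition the sample space, and the claim follows. □

## Appendix B

This appendix is not used in any proof. It shows that beliefs formed by (2.1) need not be conditional probabilities, or martingales, when the state is drawn from the agent's own prior.

Take Example 2.1 of BG. Action $x_o$ succeeds with probability $1/2$ in both states. Action $x_1$ succeeds with probability $\pi\in(1/2,1)$ in state $\theta_1$ and with probability $1-\pi$ in the other state. Let $N(1)=\{1,2\}$, $N(2)=\{1,2,3\}$ and $N(3)=\{2,3\}$. Agents 1 and 2 give $\theta_1$ prior weight $m\in(1-\pi,1/2)$, and agent 3 gives it weight above $1/2$.

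Only agent 3 takes $x_1$ in period 1. Agent 2 takes it in period 2 exactly when agent 3's trial succeeded, so her choice reveals that outcome to agent 1. If agent 2 stays with $x_o$, then $\mu_{1,3}(\theta_1)=m$, although the conditional probability of $\theta_1$ given agent 1's observations is below $m$. If agent 2 switches, her trial is more likely to succeed than the weight $m$ predicts, so $\mu_{1,3}(\theta_1)$ has conditional mean above $m$. Its overall mean thus exceeds $\mu_{1,1}(\theta_1)$.
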